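\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.1cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\ALC}{f\!\mathcal{ALC}_{\otimes}}
\newcommand{\ALCD}{f\!\mathcal{ALC}_{\otimes}^{\triangle}}
\newcommand{\Luk}{\textnormal{\L}}
\newcommand{\Min}{\textnormal{\textsc{Min}}}
\newcommand{\fto}{\Rightarrow}
\newcommand{\E}{\exists}
\newcommand{\V}{\forall}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\tuple}[1]{\langle #1\rangle}
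\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\begin{document}
\sloppy

\title{Minimizing Fuzzy Interpretations without Truth Constants:\\ A Complexity Dichotomy for All Continuous T-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known methods for minimizing finite fuzzy interpretations rely on bisimulations, and their outputs are minimal for logics in which every truth value is a concept. We study the fuzzy description logic $\mathcal{ALC}$ in the sense of H\'ajek, where truth values occur in assertions but not inside concepts. For every continuous t-norm, we determine whether a smallest interpretation with the same fuzzy concept assertions as a given one can be found efficiently. The problem is solvable in polynomial time for the {\L}ukasiewicz t-norm and the ordinal sum of two copies of it. Up to isomorphism, it is NP-hard for every other continuous t-norm. With the Baaz projection operator, exactly one more case moves to the tractable side: the ordinal sum of three copies, for which we reduce minimization to a minimum cut. Under the G\"odel t-norm the problem is NP-complete and, when the signature is part of the input, NP-hard to approximate within $n^{1-\varepsilon}$, where $n$ is the size of the domain. Under the G\"odel and product t-norms, minimization preserving fuzzy TBox axioms is NP-hard as well.

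\medskip
\noindent{\em Keywords:} fuzzy description logic, minimization, continuous t-norm, bisimulation, complexity dichotomy.
\end{abstract}

%=====================================================================
\section{Introduction}

Two worlds of a finite Kripke model satisfy the same modal formulas exactly when they are bisimilar. This is why such a model is easy to minimize. Every reachable bisimilarity class must be represented in every equivalent model, and one world per class is enough. No choices have to be made.

Fuzzy description logics (FDLs) are many-valued relatives of modal logics. A fuzzy interpretation is a network whose individuals and links carry degrees from $[0,1]$, and concepts are queries about that network, evaluated by means of a t-norm and its residuum. A fuzzy concept assertion compares the value of a concept at a named individual with a number. To minimize an interpretation is to find one that validates the same assertions and has as few individuals as possible.

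Numbers can enter an FDL in two places. They occur as bounds in assertions, and they may also be admitted inside concepts, as \emph{truth constants}. The FDLs of H\'ajek~\cite{Haj05} and of Borgwardt, Distel and Pe\~naloza~\cite{BDP15} have no truth constants other than $0$ and $1$. For fuzzy $\mathcal{ALC}$ of this kind we ask:
\begin{enumerate}
\item For which t-norms can finite interpretations be minimized efficiently?
\item When bisimilarity does not suffice, what takes its place?
\item Can a hard case at least be approximated?
\end{enumerate}

\subsection{Related Work}

Minimization in FDLs was first studied under the G\"odel semantics~\cite{NN19,FSS20}. Nguyen~\cite{Ngu23} treated FDLs with the Baaz projection $\triangle$ over a class of algebras that includes all continuous t-norms. He proved that the quotient of the reachable part by the largest crisp bisimulation is minimal w.r.t.\ concept assertions, and gave a similar result for TBox axioms. Building on~\cite{NT20}, he computed the quotient in time $O((m\log l+n)\log n)$, for $n$ individuals, $m$ nonzero role instances and $l$ role degrees. For FDLs without $\triangle$, he obtained an algorithm of the same complexity under the G\"odel semantics~\cite{Ngu25}. He then showed how to construct a minimal model from the greatest fuzzy bisimulation over a class of residuated lattices that includes the product and {\L}ukasiewicz structures~\cite{Ngu26}. All these minimality results concern languages with a constant for every truth value.

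Marti and Metcalfe~\cite{MM18} studied the Hennessy--Milner property without truth constants. For image-finite models with crisp accessibility relations, they showed that the only continuous t-norms having the property are the {\L}ukasiewicz t-norm and the ordinal sum of two copies of it. Diaconescu~\cite{Dia20} gave an algebraic criterion for many-valued accessibility relations. These works show that logically equivalent individuals need not be bisimilar. We know of no earlier work on the complexity of minimization in this situation.

\subsection{Motivation}

The minimality proof in~\cite{Ngu23} separates individuals by concepts $\triangle(C\to p)$ and $\triangle(p\to C)$, where $p$ is a truth constant. One might expect the constants to be a mere convenience, since assertions already reveal the exact value of every concept at a named individual. However, an unnamed individual is seen only through maxima and minima. Without constants, its degrees can sometimes be changed unnoticed. A minimization procedure must then choose these degrees so that as many individuals as possible can be shared.

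The failure of the Hennessy--Milner property does not by itself tell us how difficult these choices are. As we will see, they amount to a minimum cut in one logic and to graph coloring in another.

\subsection{Our Contributions}

For a continuous t-norm $\otimes$, let $\ALC$ be fuzzy $\mathcal{ALC}$ with residual implication and without truth constants, and let $\ALCD$ be its extension with $\triangle$. For either logic $\mL$, let $\Min(\mL)$ be the following problem: given a finite fuzzy interpretation $\mI$ and a number $b$, is there an interpretation with at most $b$ individuals that validates the same concept assertions of $\mL$ as $\mI$? The smaller interpretation may use arbitrary real degrees. By $\Luk_k$ we denote the ordinal sum of $k$ {\L}ukasiewicz t-norms on the intervals $[\frac{i-1}{k},\frac ik]$.

\begin{theorem}\label{thm:main}
Let $\otimes$ be a continuous t-norm.
\begin{enumerate}
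\item $\Min(\ALC)$ is solvable in polynomial time if $\otimes$ is $\Luk_1$ or $\Luk_2$, and is NP-hard if $\otimes$ is isomorphic to neither of them.
\item $\Min(\ALCD)$ is solvable in polynomial time if $\otimes$ is $\Luk_1$, $\Luk_2$ or $\Luk_3$, and is NP-hard if $\otimes$ is isomorphic to none of them.
\end{enumerate}
The algorithms take rational degrees written in binary and construct a minimal interpretation. Hardness holds for a fixed signature and a fixed finite set of input degrees that depends only on $\otimes$.
\end{theorem}

An isomorphism of t-norms only renames degrees, so the theorem covers all continuous t-norms. In particular, the G\"odel and product t-norms are hard cases, with or without $\triangle$. We also prove the following, for both logics.
\begin{itemize}
\item Under the G\"odel t-norm, equivalence is decidable in polynomial time and minimization is NP-complete (Theorem~\ref{thm:np}). When the signature is part of the input, the minimal size is NP-hard to approximate within $n^{1-\varepsilon}$ (Theorem~\ref{thm:approx}). Returning the input unchanged achieves the factor $n$, while with truth constants the exact problem is solvable in almost linear time~\cite{Ngu23,Ngu25}.
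\item Under the G\"odel and product t-norms, with the signature as part of the input, minimization preserving TBox axioms is NP-hard (Corollary~\ref{cor:tbox}).
\end{itemize}

\subsection{The Structure of This Work}

Section~\ref{sec:prel} fixes the notation and the basic tools. Section~\ref{sec:hard} contains the hardness results and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:conc} lists what remains open.

%=====================================================================
\section{Preliminaries}\label{sec:prel}

\subsection{Continuous T-Norms}

Let $\otimes$ be a continuous t-norm and $(x\fto y)=\max\{z\mid x\otimes z\le y\}$ its residuum. We use the following standard facts~\cite{Haj98}. First, $x\otimes(x\fto y)=\min\{x,y\}$ and $(x\fto(y\fto z))=(x\otimes y\fto z)$. Second, by the Mostert--Shields theorem, the \emph{idempotents} (the elements $e$ with $e\otimes e=e$) form a closed set. On the closure of each maximal open interval without idempotents, $\otimes$ is isomorphic to the {\L}ukasiewicz t-norm or to the product t-norm. We call that closure a \emph{{\L}ukasiewicz} or \emph{product component}. Third, for every idempotent $e$,
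\begin{align}
&x\otimes y=x\ \text{ if } x\le e\le y, \qquad (x\fto y)=y\ \text{ if } y<e\le x;\label{eq:idem}\\
&\text{if } (x\fto y)=e<1, \text{ then } y=e<x.\label{eq:wit}
\end{align}
(For \eqref{eq:wit}, note that $x>y=x\otimes e=\min\{x,e\}$.)

\emph{Subalgebras} and \emph{homomorphisms} refer to the operations $\otimes$, $\fto$ and $0$. Homomorphisms are monotone. A homomorphism is injective iff it maps no $x<1$ to $1$. In that case it also preserves the Baaz projection, given by $\triangle 1=1$ and $\triangle x=0$ for $x<1$.

For an idempotent $e>0$, let $\pi_e(x)=x$ if $x<e$, and $\pi_e(x)=1$ otherwise. By \eqref{eq:idem}, $\pi_e$ is a homomorphism, and
\begin{equation}\label{eq:light}
\text{if }\rho\le e\text{ and }\pi_e(x)=\pi_e(y),\text{ then }\rho\otimes x=\rho\otimes y\text{ and }(\rho\fto x)=(\rho\fto y).
\end{equation}

\subsection{Fuzzy Description Logics without Truth Constants}

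A \emph{signature} consists of finitely many concept names, role names and individual names, with at least one individual name. The concepts of $\ALC$ are given by
\[ C,D::=\bot\mid A\mid C\sqcap D\mid C\to D\mid \E r.C\mid\V r.C, \]
where $A$ is a concept name and $r$ a role name. The logic $\ALCD$ also has the constructor $\triangle C$.

A (fuzzy) \emph{interpretation} $\mI$ has a non-empty domain $\Delta^\mI$, elements $a^\mI\in\Delta^\mI$, and functions $A^\mI:\Delta^\mI\to[0,1]$ and $r^\mI:\Delta^\mI\times\Delta^\mI\to[0,1]$. All interpretations below are finite, and $|\mI|$ stands for $|\Delta^\mI|$. The constructors $\bot,\sqcap,\to,\triangle$ are interpreted pointwise by $0,\otimes,\fto,\triangle$, and
\[ (\E r.C)^\mI(x)=\max_y\,(r^\mI(x,y)\otimes C^\mI(y)),\qquad (\V r.C)^\mI(x)=\min_y\,(r^\mI(x,y)\fto C^\mI(y)). \]
An individual $y$ attaining the maximum or minimum is a \emph{witness}. If $r^\mI(x,y)>0$, then $\tuple{x,y}$ is an \emph{$r$-edge} of that \emph{degree}. An individual is \emph{reachable} if a path of edges leads to it from some $a^\mI$.

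We write $\lnot C$ for $C\to\bot$, $\top$ for $\lnot\bot$, and $C^n$ for $C\sqcap\dots\sqcap C$ ($n$ times). Minimum and maximum are expressed by $C\land D=C\sqcap(C\to D)$ and $C\lor D=((C\to D)\to D)\land((D\to C)\to C)$.

A \emph{concept assertion} $C(a)\bowtie p$, with ${\bowtie}\in\{\ge,>,\le,<\}$ and $p\in[0,1]$, holds in $\mI$ if $C^\mI(a^\mI)\bowtie p$. Hence $\mI$ and $\mJ$ validate the same concept assertions iff $C^\mI(a^\mI)=C^\mJ(a^\mJ)$ for all $C$ and $a$. We then call them \emph{equivalent} (in the logic under consideration) and write $\mI\equiv\mJ$. We put
\[ \mu(\mI)=\min\{|\mJ| \mid \mJ\equiv\mI\}. \]
A \emph{TBox axiom} $(C\sqsubseteq D)\rhd p$, with ${\rhd}\in\{\ge,>\}$, holds in $\mI$ if $(C\to D)^\mI(x)\rhd p$ for all $x$. Two interpretations validate the same TBox axioms iff every concept has the same minimum in both.

Adding composition, union, reflexive-transitive closure and test as role constructors would not change these notions. Over two given finite interpretations, a closure equals a finite union of powers, and the other three constructors can be unfolded into concept constructors.

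\begin{example}[cf.~\cite{MM18}]
Let $a^\mI$ have $r$-edges of degree $1$ to $n$ individuals without successors, at which the only concept name $A$ has the values $0<t_1<\dots<t_n<1$. No two individuals are bisimilar. Under the G\"odel or product t-norm, every concept agrees on these $n$ individuals with $\bot$, $\top$ or a power of $A$. So, only $t_1$ and $t_n$ matter, and $\mu(\mI)\le3$.
\end{example}

\subsection{Types, Supports and Crisp Bisimulations}

A \emph{valuation} is a map $\varphi$ from concepts to $[0,1]$ that commutes with $\bot$, $\sqcap$, $\to$, and with $\triangle$ if it is present. Its range is a subalgebra. The \emph{type} of $x\in\Delta^\mI$ is the valuation $\tau^\mI_x:C\mapsto C^\mI(x)$. We often omit the superscript. A finite set $R$ of pairs $\tuple{\rho,\psi}$, each with a \emph{degree} $\rho\in(0,1]$ and a valuation $\psi$ as its \emph{target}, is an \emph{$r$-support} of $\varphi$ if, for all $C$,
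\[ \varphi(\E r.C)=\max_{\tuple{\rho,\psi}\in R}(\rho\otimes\psi(C)),\qquad \varphi(\V r.C)=\min_{\tuple{\rho,\psi}\in R}(\rho\fto\psi(C)), \]
where $\max\emptyset=0$ and $\min\emptyset=1$. The $r$-edges leaving $x$ give an $r$-support of $\tau_x$. Pairs with the same target may be \emph{merged} by keeping the largest degree.

\begin{lemma}\label{lem:basic}\
\begin{enumerate}
\item Let $h$ be a homomorphism defined on all values of concept names and role names in $\mI$, and let $h(\mI)$ result from applying $h$ to them. Then $C^{h(\mI)}=h\circ C^\mI$ if $C$ is free of $\triangle$ or $h$ is injective.
\item Let valuations $\varphi_x$, $x\in\Delta^\mJ$, be given. Suppose that $\varphi_x(A)=A^\mJ(x)$ and that $\{\tuple{r^\mJ(x,y),\varphi_y}\mid r^\mJ(x,y)>0\}$ is an $r$-support of $\varphi_x$, for all $x$, $A$ and $r$. Then $\tau^\mJ_x=\varphi_x$ for all $x$.
\item Let $\varphi$ and $\psi$ be valuations such that $\varphi(C)=1$ implies $\psi(C)=1$. Then $\psi=h\circ\varphi$ for a homomorphism $h$ from the range of $\varphi$ onto the range of $\psi$.
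\end{enumerate}
\end{lemma}

\begin{proof}
The first two assertions follow by induction on concepts. For the third, if $\varphi(C)=\varphi(D)$, then $\varphi$, and hence $\psi$, gives the value $1$ to $C\to D$ and $D\to C$. So, $h(\varphi(C))=\psi(C)$ is well defined.
\end{proof}

An equivalence relation on $\Delta^\mI$ is a \emph{crisp bisimulation} if related individuals agree on all concept names and, for each $r$ and each equivalence class, on the largest degree of an $r$-edge into that class. Related individuals have the same type. For a fixed signature and unit-cost comparison of degrees, the largest crisp bisimulation and its quotient can be computed in time $O((m\log l+n)\log n)$~\cite{Ngu23,NT20}. Here $n=|\mI|$, $m$ is the number of edges, and $l$ is the number of their distinct degrees plus~$2$.

%=====================================================================
\section{Minimizing Finite Fuzzy Interpretations: The Hard Cases}\label{sec:hard}

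In this section there is a single individual name $a$, and $a^\mI$ is called the \emph{root}. Values that are not specified are $0$.

\subsection{Fixing the Signature}

Our reductions use a role name $r$, concept names $A$ and $B$, and further concept names $S_1,\dots,S_N$, called \emph{sorts}. An interpretation is \emph{sorted} if, at each individual, one sort has the value $1$ and the others have the value $0$. We first show how to get rid of the sorts.

Given a sorted $\mI$, we construct $\mI^*$ over the fixed signature $\{A,B,P,r,s,a\}$. Add individuals $c_1,\dots,c_N$, at which the concept name $P$ has the value $1$. Add $s$-edges of degree $1$ to $c_i$ from $c_{i+1}$ (if $i<N$) and from every individual of sort $S_i$. Then forget the sorts. For an idempotent $\theta>0$ and an arbitrary $\mJ$ over the signature of $\mI$, put
\[ \|\mJ\|_\theta=\sum_{i=1}^N|\{x\mid S_i^\mJ(x)\ge\theta\}|. \]

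\begin{lemma}\label{lem:sorts}
Let $\mI$ be sorted and let each sort contain an individual reachable along edges of degree at least $\theta$. Suppose that some sorted $\mJ\equiv\mI$ has $b$ individuals, and that $\|\mJ\|_\theta\ge b$ for every $\mJ\equiv\mI$. Then $\mu(\mI^*)=N+b$.
\end{lemma}

\begin{proof}
For sorted $\mJ$, the value of a concept $D$ at $c_i$ in $\mJ^*$ is $0$ or $1$ and does not depend on $\mJ$. On the old individuals, $P$ is thus equal to $\bot$, and both $\E s.D$ and $\V s.D$ are equal to the maximum of those $S_i$ for which $D$ has the value $1$ at $c_i$. Hence $\mJ\equiv\mI$ implies $\mJ^*\equiv\mI^*$, and $\mu(\mI^*)\le N+b$.

For the converse, let $H_0=\top$ and $H_i=\E s.H_{i-1}$. In $\mI^*$, the concept $T_i=P\sqcap H_{i-1}\sqcap\lnot H_i$ is the characteristic function of $\{c_i\}$, and $T_{N+i}=\lnot P\sqcap\E s.T_i$ is that of the sort $S_i$. The concepts $T'_j=T_j\sqcap\lnot T_1\sqcap\dots\sqcap\lnot T_{j-1}$ have the same values in $\mI^*$ as the $T_j$. For $i\ne j$, the concept $T'_i\sqcap T'_j$ is $0$ in every interpretation, so $T'_i$ and $T'_j$ are never both at least $\theta$.

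Let $\mJ'\equiv\mI^*$. Interpreting $S_i$ as $T'_{N+i}$ turns $\mJ'$ into some $\mJ\equiv\mI$. So, at least $b$ individuals of $\mJ'$ give a value $\ge\theta$ to one of $T'_{N+1},\dots,T'_{2N}$. For each $i\le N$, some concept $\E r\ldots\E r.\E s.T'_i$ has a value $\ge\theta$ at the root, so some individual gives $T'_i$ a value $\ge\theta$. Hence $|\mJ'|\ge N+b$.
\end{proof}

To pass a degree from an individual to its successors, we use the concept
\[ Q=((\E r.A)\to A)\sqcap(A\to\V r.A). \]
In every interpretation $\mJ$,
\begin{equation}\label{eq:Q}
\text{if } Q^\mJ(x)=1\text{ and }r^\mJ(x,y)=1,\text{ then }A^\mJ(y)=A^\mJ(x).
\end{equation}

\subsection{Two Idempotents}

\begin{proposition}\label{prop:two}
If $\otimes$ has idempotents $0<\alpha<\beta<1$, then $\Min(\ALC)$ is NP-hard.
\end{proposition}

\begin{proof}
We reduce from the vertex cover problem. Let $G=\tuple{V,E}$ be a graph whose smallest vertex cover has $c$ vertices. We use a sort for the root, sorts $X_v$ and $Y_v$ for $v\in V$, and sorts $Z_e$ for $e\in E$. By $S(t,t')$ we denote an individual of sort $S$ at which $A=t$ and $B=t'$. For every edge $e=\{u,v\}$, order its ends, with $u$ first, and put
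\[ z_{e,u}(t)=Z_e(t,t),\quad B_{e,u}=(B\to A),\qquad z_{e,v}(t)=Z_e(t,1),\quad B_{e,v}=B. \]
The interpretation $\mI$ consists of the following $r$-edges, all of degree $1$, and their ends:
\begin{itemize}
\item from the root to $X_v(\alpha,1)$, $X_v(\beta,1)$, $Y_v(\alpha,\beta)$, $Y_v(\beta,1)$, $Z_e(\alpha,\alpha)$ and $Z_e(\alpha,1)$, for all $v$ and $e$;
\item from $X_v(t,1)$ to $Y_v(t,1)$ and to $z_{e,v}(t)$, for $t\in\{\alpha,\beta\}$, $v\in V$ and $e\ni v$.
\end{itemize}
It suffices to verify the hypotheses of Lemma~\ref{lem:sorts} for $\theta=\alpha$ and $b=1+4|V|+3|E|+c$.

\emph{Upper bound.} Let $U$ be a vertex cover of size $c$. Put $\tuple{t_v,t'_v}=\tuple{\alpha,\beta}$ for $v\in U$, and $\tuple{t_v,t'_v}=\tuple{\beta,\alpha}$ otherwise. The subalgebras $\{0,\alpha,1\}$ and $\{0,\beta,1\}$ are isomorphic. By Lemma~\ref{lem:basic}(1), the values of a concept $C$ at $X_v(\alpha,1)$ and $X_v(\beta,1)$ are therefore $\tuple{0,0}$, $\tuple{\alpha,\beta}$ or $\tuple{1,1}$. In these three cases, the two individuals together contribute $0,\beta,1$ to the value of $\E r.C$ at the root, and $0,\alpha,1$ to the value of $\V r.C$. By \eqref{eq:idem}, this remains so when either one of the two edges is lowered to the degree $\beta$. We lower the edge to $X_v(t'_v,1)$.

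Now keep only the root, its successors, the successors of the individuals $X_v(t_v,1)$, and $Z_e(\beta,1)$ for every $e\subseteq U$. The sort $Y_v$ keeps three individuals if $v\in U$, and two otherwise. Since $U$ is a cover, $Z_e$ keeps exactly one individual with $A=\beta$, hence three in all. So, $b$ individuals remain.

An edge that has lost its target starts at some $X_v(t'_v,1)$. If the target was $Y_v(\alpha,1)$, redirect the edge to $Y_v(\alpha,\beta)$. If it was $z_{e,v}(\beta)$, redirect the edge to the remaining individual of sort $Z_e$ with $A=\beta$. The old and the new target have the same values after applying $\pi_\beta$. By Lemma~\ref{lem:basic}(1), the $\pi_\beta$-image of the type of $X_v(t'_v,1)$ is unchanged. By \eqref{eq:light}, the type of the root is unchanged.

\emph{Lower bound.} Let $\mJ\equiv\mI$. All values of quantified concepts below are taken at the root, and their witnesses are taken in $\mJ$. Let
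\[ F_v=X_v\sqcap Q\sqcap\E r.(Y_v\sqcap B)\sqcap\bigsqcap_{e\ni v}\E r.(Z_e\sqcap B_{e,v}). \]
Let $x_v$ be a witness of $\E r.F_v=1$ and put $t_v=A^\mJ(x_v)$. As $\E r.(X_v\sqcap A)=\beta$, we have $t_v\le\beta$. Put $U=\{v\mid t_v<\beta\}$. For each sort, we count individuals at which it is at least $\alpha$. The root counts for its own sort.
\begin{itemize}
\item Sort $X_v$. A witness of $\E r.(X_v\sqcap A)=\beta$ has $A\ge\beta$. By \eqref{eq:wit}, a witness of $\V r.(X_v\to A)=\alpha$ has $X_v>\alpha$ and $A=\alpha$. This gives two individuals.
\item Sort $Y_v$. A witness of $\E r.(Y_v\sqcap A)=\beta$ has $A\ge\beta$. By \eqref{eq:wit}, a witness of $\V r.(Y_v\to((B\to A)\lor B))=\beta$ has $Y_v>\beta$ and $A<B\le\beta$. If $v\in U$, then by \eqref{eq:Q} some successor of $x_v$ has $Y_v=1$, $A<\beta$ and $B=1$, and is a third individual.
\item Sort $Z_e$. We have $\E r.(Z_e\sqcap A)=\alpha$. So, a witness of $\E r.(Z_e\sqcap B)=1$ has $A\le\alpha$ and $B=1$, and a witness of $\E r.(Z_e\sqcap(B\to A))=1$ has $B\le A\le\alpha$. As $\E r.\E r.(Z_e\sqcap A)=\beta$, there is a third individual, with $A\ge\beta$. If $e=\{u,v\}$ is disjoint from $U$, then by \eqref{eq:Q} there are successors of $x_u$ and $x_v$ with $Z_e=1$ and $A=\beta$, one with $B\le\beta$ and one with $B=1$. In this case there are four individuals.
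\end{itemize}
Let $c'$ be the number of edges disjoint from $U$. Then $|U|+c'\ge c$, and $\|\mJ\|_\alpha\ge1+4|V|+3|E|+|U|+c'\ge b$.
\end{proof}

\subsection{Three Idempotents or a Product Component}

The next two reductions are from the \emph{three-terminal cut problem}. Given a graph $G=\tuple{V,E}$ with distinct terminals $v_1,v_2,v_3$, a \emph{labeling} is a map $\ell:V\to\{1,2,3\}$ with $\ell(v_i)=i$. Let $\cut(\ell)$ be the number of edges whose ends have different labels. Computing $c=\min_\ell\cut(\ell)$ is NP-hard~\cite{DJPSY94}. We may assume that no edge joins two terminals, as such an edge is always cut.

We use a sort for the root and sorts $X_v$ and $Z_e$. By $S(t)$ we denote an individual of sort $S$ with $A=t$. Each $X_v(t)$ has $r$-edges of degree $1$ to $Z_e(t)$ for all $e\ni v$. For every labeling $\ell$ we will specify the $r$-edges leaving the root, and $\mI_\ell$ will consist of the reachable individuals. In $\mI_\ell$, the concept
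\[ F_v=X_v\sqcap Q\sqcap\bigsqcap_{e\ni v}\E r.Z_e \]
has the same values as $X_v$. By \eqref{eq:Q}, the following holds in every interpretation:
\begin{equation}\label{eq:F}
\text{an individual with $F_v=1$ and $A=t$ has, for each $e\ni v$, a successor with $Z_e=1$ and $A=t$.}
\end{equation}
We need two more observations.
\begin{enumerate}
\item[(i)] Suppose the only edge from the root of $\mI_\ell$ into the sort $X_v$ has degree $1$ and leads to $X_v(t)$. Then every $\mJ\equiv\mI_\ell$ has an individual with $F_v=1$ and $A=t$. Indeed, take a witness of $\E r.F_v=1$ and use that $\E r.(F_v\sqcap A)$ and $\V r.(F_v\to A)$ both have the value $t$ at the root.
\item[(ii)] If numbers $t_v$, $v\in V$, are distinct on the terminals, then $t_u\neq t_v$ for at least $c$ edges $\{u,v\}$. Indeed, label $v$ by $i$ if $t_v=t_{v_i}$, and by $1$ if there is no such $i$.
\end{enumerate}

\begin{proposition}\label{prop:three}
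If $\otimes$ has idempotents $0<\alpha_1<\alpha_2<\alpha_3<1$, then $\Min(\ALCD)$ is NP-hard.
\end{proposition}

\begin{proof}
For each $v$, the root of $\mI_\ell$ has an edge to $X_v(\alpha_{\ell(v)})$. Its degree is $1$ if $v$ is a terminal, and $\alpha_1$ otherwise. Thus $|\mI_\ell|=1+|V|+|E|+\cut(\ell)$. The subalgebras $\{0,\alpha_i,1\}$ are isomorphic, so the types of the three individuals $X_v(\alpha_i)$ have the same $\pi_{\alpha_1}$-image. By \eqref{eq:light}, all $\mI_\ell$ are equivalent.

Let $\mJ$ be equivalent to them. As $\E r.\triangle F_v$ is positive at the root, $\mJ$ has an individual with $F_v=1$. Let $t_v$ be its value of $A$. By (i), we can take $t_{v_i}=\alpha_i$. By \eqref{eq:F} and (ii), $\|\mJ\|_{\alpha_1}\ge1+|V|+|E|+c$. By Lemma~\ref{lem:sorts}, $\mu(\mI_\ell^*)=N+1+|V|+|E|+c$ for any labeling $\ell$.
\end{proof}

The product t-norm has no idempotent behind which a degree could be hidden. Instead, we use the fact that concepts evaluate a concave function only at integers, so that a line touching it at a corner can be turned unnoticed.

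\begin{proposition}\label{prop:prod}
If $\otimes$ has a product component, then $\Min(\ALC)$ and $\Min(\ALCD)$ are NP-hard.
\end{proposition}

\begin{proof}
Let $[p,q]$ be the component. For real $x>0$, let $g^x\in(p,q)$ correspond to $2^{-x}$ under an isomorphism with the product t-norm, and let $g^0=1$. Then
\[ g^x\otimes g^y=g^{x+y},\qquad (g^x\fto g^y)=g^{\max\{y-x,0\}},\qquad (g^x\fto0)=0. \]
So, $0$ and the elements $g^x$ form a subalgebra. For each $\lambda>0$, it has the automorphism $g^x\mapsto g^{\lambda x}$.

The root of $\mI_\ell$ has an edge of degree $1$ to $X_{v_i}(g^{i+1})$ for $i=1,2,3$. For each non-terminal $v$, with $\lambda=\ell(v)+1\in\{2,3,4\}$, it has edges
\[ \text{of degree $g^4$ to $X_v(g^1)$,}\qquad\text{of degree $g^{4-\lambda}$ to $X_v(g^\lambda)$,}\qquad\text{of degree $1$ to $X_v(g^5)$.} \]
Thus $|\mI_\ell|=b_0+\cut(\ell)$, where $b_0=4+3(|V|-3)+3|E|$.

\emph{All $\mI_\ell$ are equivalent in $\ALCD$.} By Lemma~\ref{lem:basic}(1), a concept $C$ is either $0$ at the three displayed individuals or has there the values $g^n$, $g^{\lambda n}$, $g^{5n}$ for an integer $n\ge0$. Neither the case nor $n$ depends on $\lambda$. In the first case the three edges contribute $0$ to both $\E r.C$ and $\V r.C$. In the second case they contribute $g^{5n}$ to $\V r.C$ and $g^{f(n)}$ to $\E r.C$, where
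\[ f(n)=\min\{4+n,\ 4+\lambda(n-1),\ 5n\}. \]
For each $\lambda\in\{2,3,4\}$ we have $f(0)=0$, $f(1)=4$ and $f(n)=4+n$ for $n\ge2$. This proves the claim.

By Lemma~\ref{lem:sorts}, it remains to show that $\|\mJ\|_q\ge b_0+c$ whenever $\mJ\equiv\mI_\ell$ in $\ALC$. Replacing $\mJ$ by $\pi_q(\mJ)$ preserves this equivalence and $\|\mJ\|_q$. So, we may assume that every value greater than $p$ in $\mJ$ has the form $g^x$.

Fix a non-terminal $v$, and let $\rho_y$ be the degree of the $r$-edge from the root of $\mJ$ to $y$. For all $n$, the concept $\V r.(F_v\lor\lnot F_v)^n$ has the value $1$ at the root. Hence all powers of $(F_v\lor\lnot F_v)^\mJ(y)$ are at least $\rho_y$. If $\rho_y>p$, this forces the value $1$, and so $F_v^\mJ(y)\in\{0,1\}$. Let $M$ be the set of all $y$ with $\rho_y>p$, $F_v^\mJ(y)=1$ and $A^\mJ(y)>p$. For $y\in M$, write $\rho_y=g^{d_y}$ and $A^\mJ(y)=g^{\lambda_y}$.

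For $n\ge1$, the value of $\E r.(F_v\sqcap A^n)$ at the root is $g^{f(n)}>p$. Therefore
\[ \min_{y\in M}\,(d_y+\lambda_yn)=f(n). \]
As $M$ is finite, some $y$ attains this minimum for two different $n\ge2$, and then $\lambda_y=1$. If $y$ attains it for $n=1$, then $d_y+\lambda_y=4$ and $d_y+2\lambda_y\ge6$, so $2\le\lambda_y\le4$.

Next, let $y$ be a witness of $\V r.(F_v\to A^n)=g^{5n}$, where $n\geq 1$, and put $z=\rho_y\otimes F_v^\mJ(y)$. Then $z\otimes g^{5n}=(A^n)^\mJ(y)<z$. By \eqref{eq:idem}, $z>p$. Hence $y\in M$ and $d_y+5n=\lambda_yn$. Some $y$ is a witness for two different $n$, and then $\lambda_y=5$.

We have found three individuals with $F_v=1$, at which $A$ has the values $g^1$, $g^5$ and some $t_v\in[g^4,g^2]$. For a terminal $v_i$, (i) gives one individual, with the value $t_{v_i}=g^{i+1}$. Every edge $e=\{u,v\}$ has a non-terminal end. By \eqref{eq:F}, $A$ takes all the values $g^1,g^5,t_u,t_v$ on individuals with $Z_e=1$. By (ii), $\|\mJ\|_q\ge b_0+c$.
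\end{proof}

A continuous t-norm with no product component and exactly $k-1$ idempotents in $(0,1)$ is isomorphic to $\Luk_k$. Hence Propositions~\ref{prop:two}--\ref{prop:prod} prove all hardness claims of Theorem~\ref{thm:main}.

\subsection{The G\"odel T-Norm and TBox Axioms}

Under the G\"odel t-norm $x\otimes y=\min\{x,y\}$, every set containing $0$ and $1$ is a subalgebra, and every increasing bijection between such sets is an isomorphism. Input degrees are rational.

\begin{theorem}\label{thm:np}
Under the G\"odel t-norm, with or without $\triangle$, equivalence of interpretations is decidable in polynomial time and the minimization problem is NP-complete.
\end{theorem}

\begin{proof}
Let $X$ be the disjoint union of the two domains, and let $T$ consist of $0$, $1$ and the input values. Let $\mathcal D\subseteq T^X$ be the set of functions defined by concepts. We maintain a set $F\subseteq\mathcal D$, initially given by $\bot$, $\top$ and the concept names. Let $\tuple F$ be its closure under pointwise $\min$ and $\max$. For $x\in X$ and $t\in T$, define pointwise
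\[ j_{x,t}=\min\{f\in F\mid f(x)\ge t\},\qquad m_{x,t}=\max\{f\in F\mid f(x)\le t\}. \]
By distributivity, $j_{x,t}$ is the least member of $\tuple F$ with a value $\ge t$ at $x$. So, $f\in\tuple F$ iff $f=\max_xj_{x,f(x)}$. Dually, every member of $\tuple F$ is a minimum of functions $m_{x,t}$.

The operators $\E r$ and $\triangle$ preserve maxima, $\V r$ preserves minima, and $(\max_if_i\fto\min_kf'_k)=\min_{i,k}(f_i\fto f'_k)$. Hence $\tuple F=\mathcal D$ iff $\tuple F$ contains all functions $\E r.j_{x,t}$, $\V r.m_{x,t}$ and $j_{x,t}\fto m_{y,t'}$, as well as $\triangle j_{x,t}$ if $\triangle$ is present. While one of them is missing, we add it to $F$. Each addition decreases some $j_{x,t}$, so there are at most $(|X||T|)^2$ rounds. At the end, two individuals have the same type iff all members of $F$ agree on them.

An interpretation $\mJ\equiv\mI$ with $|\mJ|\le|\mI|$ uses polynomially many values. Some automorphism of $[0,1]$ fixes the values of $\mI$ and maps those of $\mJ$ to rationals of polynomial length. By Lemma~\ref{lem:basic}(1), it preserves the equivalence. So, the problem is in NP. It is NP-hard by Propositions~\ref{prop:two} and~\ref{prop:three}.
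\end{proof}

For the next theorem we use the following result of Feige and Kilian~\cite{FK98}, as derandomized by Zuckerman~\cite{Zuc07}. For every $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs that are colorable with at most $N^\delta$ colors from those whose independent sets all have at most $N^\delta$ vertices. We combine it with the familiar device of graph powers (see~\cite{LV89}).

\begin{theorem}\label{thm:approx}
Let $\varepsilon>0$ and let the signature be part of the input. Under the G\"odel t-norm, with or without $\triangle$, it is NP-hard to approximate $\mu(\mI)$ within the factor $|\mI|^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
Assume $\varepsilon<1$. Fix $\delta=\varepsilon/4$ and an integer $k>2/\varepsilon$. Let $G=\tuple{V,E}$ have $N$ vertices and let $J=\{1,\dots,k\}\times V$. For each $j\in J$, take a concept name $A_j$ and rationals $0<p_j<q_j<1$, so that the intervals $[p_j,q_j]$ are pairwise disjoint. For $S\subseteq J$, let $y_S$ be an individual without successors at which $A_j$ has the value $q_j$ if $j\in S$, and $p_j$ otherwise. For $\bar v\in V^k$, take a role name $r_{\bar v}$ and put
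\[ S^-_{\bar v}=\{\tuple{i,v_i}\mid i\le k\},\qquad S^+_{\bar v}=\{\tuple{i,u}\in J\mid\{u,v_i\}\notin E\}\supseteq S^-_{\bar v}. \]
The interpretation $\mI$ consists of the root, $y_\emptyset$, and the individuals $y_{S^-_{\bar v}}$ and $y_{S^+_{\bar v}}$. The root has $r_{\bar v}$-edges of degree $1$ to the latter two. Thus $|\mI|\le2N^k+2$.

The values of the $A_j$ are ordered in the same way at all $y_S$. By induction, each concept agrees on all $y_S$ with $\bot$, with $\top$ or with one fixed $A_j$. So, the type of the root is unchanged if its $r_{\bar v}$-successors are replaced by any non-empty collection of individuals $y_S$ whose sets have the intersection $S^-_{\bar v}$ and the union $S^+_{\bar v}$.

Suppose $G$ has a coloring with at most $N^\delta$ colors. Each tuple $U_1,\dots,U_k$ of color classes gives a set $S=\{\tuple{i,u}\mid u\in U_i\}$. For $\bar v\in U_1\times\dots\times U_k$ we have $S^-_{\bar v}\subseteq S\subseteq S^+_{\bar v}$. As $r_{\bar v}$-successors, take $y_S$ and all $y_{S'}$ such that $S'$ arises from $S$ by adding or removing one element of $S^+_{\bar v}\setminus S^-_{\bar v}$. Keeping $y_\emptyset$, we obtain
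\[ \mu(\mI)\le2+(kN+1)N^{\delta k}. \]

Suppose instead that all independent sets have at most $N^\delta$ vertices, and let $\mJ\equiv\mI$. Assign to $\bar v$ a witness of $\E r_{\bar v}.\top=1$ in $\mJ$. Its value of $A_j$ lies between the values of $\V r_{\bar v}.A_j$ and $\E r_{\bar v}.A_j$ at the root. This value is thus $q_j$ for $j\in S^-_{\bar v}$, and $p_j$ for $j\notin S^+_{\bar v}$. If $\bar u$ and $\bar v$ are assigned the same individual, then $S^-_{\bar u}\subseteq S^+_{\bar v}$, which means that $\{u_i,v_i\}\notin E$ for all $i$. So, each individual is assigned to at most $N^{\delta k}$ tuples, and $\mu(\mI)\ge N^{(1-\delta)k}$.

The ratio of the two bounds is $\Omega(N^{(1-2\delta)k-1})$, which exceeds $|\mI|^{1-\varepsilon}$ for large $N$.
\end{proof}

\begin{corollary}\label{cor:tbox}
Let $\mu_T(\mI)$ be the least size of an interpretation that validates the same TBox axioms as $\mI$, and let the signature be part of the input. With or without $\triangle$, computing $\mu_T(\mI)$ is NP-hard under the product t-norm. Under the G\"odel t-norm, approximating it within $|\mI|^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$.
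\end{corollary}

\begin{proof}
Let $\mI$ be an instance $\mI_\ell^*$ from Proposition~\ref{prop:prod} or the instance from Theorem~\ref{thm:approx}, respectively. The small interpretations in those proofs preserve the minimum of every concept. In the first case, the minimum over a sort $Z_e$, or over $X_v$ for a non-terminal $v$, is attained at the individual with $A=g^5$. The types of the individuals outside these sorts do not depend on $\ell$. In the second case, the minimum over the $y_S$ is attained at $y_\emptyset$. So, the upper bounds hold for $\mu_T$, and it remains to prove that $\mu_T(\mI)\ge\mu(\mI)$.

Let every concept have the same minimum in $\mJ$ as in $\mI$, and let $\tau$ be the type of the root of $\mI$. In $\mI$, some concept $O$ is $1$ at the root and $0$ elsewhere. The range of $\tau$ has a largest element $t=\tau(D)$ below $1$. Choose $y$ with $(O\to D)^\mJ(y)=t$. As $O\lor\lnot O$ has the minimum $1$, we get $O^\mJ(y)=1$ and $D^\mJ(y)=t$. If $\tau(C)=1$, then $O\to C$ has the minimum $1$, and so $C^\mJ(y)=1$. By Lemma~\ref{lem:basic}(3), $\tau^\mJ_y=h\circ\tau$ for a homomorphism $h$. It is injective because $h(t)=t<1$.

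Under the product t-norm, the range of $\tau$ is a subalgebra of $\{0\}\cup\{g^n\mid n\in\mathbb N\}$. It is therefore generated by $t$, and $h$ is the identity. Under the G\"odel t-norm, the range is finite. In both cases $h$ extends to an automorphism of $[0,1]$. Then $h^{-1}(\mJ)$, with $y$ as the root, is equivalent to $\mI$. Hence $|\mJ|\ge\mu(\mI)$.
\end{proof}

%=====================================================================
\section{Efficient Algorithms for the Remaining T-Norms}\label{sec:alg}

In this section $\otimes$ is $\Luk_k$ with $k\le3$. Let $K_i=[\frac{i-1}k,\frac ik)$. For $x,y\in K_i$ we have $x\otimes y=\max\{\frac{i-1}k,x+y-\frac ik\}$, and $(x\fto y)=\frac ik-x+y$ if $x>y$. The other cases are given by \eqref{eq:idem}. All sufficiently high powers of $x\in K_i$ are equal to $\frac{i-1}{k}$.

We write $\pi$ for $\pi_{1/k}$ and $h\varphi$ for $h\circ\varphi$. A valuation $\varphi$ is \emph{flat} if $\pi\varphi=\varphi$. An edge, or a pair in a support, is \emph{heavy} if its degree is greater than $\frac1k$, and \emph{light} otherwise. A \emph{heavy target} is the target of a heavy pair.

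For $k=3$, the sets $L_\lo=K_1\cup K_2\cup\{1\}$ and $L_\hi=K_1\cup K_3\cup\{1\}$ are subalgebras. Let $\sigma:L_\lo\to L_\hi$ be the isomorphism that adds $\frac13$ on $K_2$ and fixes the other elements.

\begin{lemma}\label{lem:rigid}
Let $h$ be an isomorphism between subalgebras. If $k\le2$, then $h$ is the identity. If $k=3$, then $h$ is a restriction of the identity, of $\sigma$ or of $\sigma^{-1}$.
\end{lemma}

\begin{proof}
Let $h:M\to M'$. Two elements below $1$ lie in the same $K_i$ iff their high powers agree. So, $h$ maps each non-empty $M\cap K_i$ onto some $M'\cap K_j$. It preserves the order of these sets, and $j=1$ iff $i=1$. After rescaling, $(M\cap K_i)\cup\{1\}$ and $(M'\cap K_j)\cup\{1\}$ are subalgebras of the standard MV-algebra $[0,1]$. An isomorphism between such subalgebras is the identity~\cite[Corollary~7.2.6]{CDM00}. Hence $h$ adds $\frac{j-i}k$ on $M\cap K_i$, and the lemma follows.
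\end{proof}

\subsection{The Logic without the Baaz Projection}

In this subsection $k\le2$ and the logic is $\ALC$. We show that a heavy edge reveals the type of its target, whereas by \eqref{eq:light} a light edge reveals at most the $\pi$-image of that type.

\begin{lemma}\label{lem:sep}
Let $\Psi$ be a finite set of valuations and let $\psi\in\Psi$.
\begin{enumerate}
\item Some concept $\chi_\psi$ has the value $1$ under all $\psi'\in\Psi$ with $\pi\psi'=\pi\psi$, and $0$ under the other members of $\Psi$.
\item If $\psi$ is not flat, $\psi'\ne\psi$ and $\pi\psi'=\pi\psi$, then $\psi(C)=\frac12$ and $\psi'(C)=1$ for some concept $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi\psi'\ne\pi\psi$. There is a concept $C$ with $\pi\psi(C)=1>\pi\psi'(C)$. Otherwise $\pi\psi'=h\pi\psi$ by Lemma~\ref{lem:basic}(3). This $h$ would be injective, since every $x<1$ in its domain has a power equal to $0$, and hence would be the identity by Lemma~\ref{lem:rigid}. For large $n$, the concept $\lnot\lnot(C^n)$ is $0$ under $\psi'$ and $1$ under every valuation with the $\pi$-image $\pi\psi$. Let $\chi_\psi$ be the conjunction of these concepts.

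For the second assertion, $k=2$. It suffices to find $C$ with $\psi'(C)=1>\psi(C)$, since then $\psi(C)\in K_2$ and we can take a power of $C$. If there is no such $C$, then $\psi=h\psi'$ for a homomorphism $h$. By Lemma~\ref{lem:rigid}, $h$ is not injective, so $h(x)=1$ for some $x<1$. Taking powers, we get $x\in K_2$ and $h(\frac12)=1$. Whenever $\psi(D)\ge\frac12$, we have $\psi'(D)\ge\frac12$ and thus $\psi(D)=1$. So, $\psi$ is flat, a contradiction.
\end{proof}

For a support $R$ and a valuation $\psi$, let $d_R(\psi)$ be the largest degree of a pair of $R$ whose target has the $\pi$-image $\pi\psi$. Let $d^+_R(\psi)$ be the largest degree of a heavy pair of $R$ with the target $\psi$. Each is $0$ if there is no such pair.

\begin{lemma}\label{lem:inv}
Let $R$ and $R'$ be $r$-supports of $\varphi$ and $\varphi'$, respectively. If $\pi\varphi=\pi\varphi'$, then $\pi d_R=\pi d_{R'}$. If $\varphi=\varphi'$, then $d^+_R=d^+_{R'}$.
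\end{lemma}

\begin{proof}
Let $\Psi$ consist of $\psi$ and the targets of $R$ and $R'$. Then $\varphi(\E r.\chi_\psi)=d_R(\psi)$, and likewise for $\varphi'$ and $R'$. This gives the first claim. The second is trivial for $k=1$, so let $k=2$.

Suppose $\psi$ is not flat. Let $C$ be the maximum of $\lnot\chi_\psi$, a concept with the $\psi$-value $\frac12$, and the concepts given by Lemma~\ref{lem:sep}(2) for the members of $\Psi$. Then $C$ is $\frac12$ under $\psi$ and $1$ under the rest of $\Psi$. So, $\varphi(\V r.C)$ is $\frac32-d^+_R(\psi)<1$ if $d^+_R(\psi)>0$, and is $1$ otherwise.

Suppose $\psi$ is flat. Every other $\psi'$ with $\pi\psi'=\psi$ is not flat, so Lemma~\ref{lem:sep}(2) applies with $\psi$ and $\psi'$ exchanged. Let $C$ be the minimum of $\chi_\psi$ and the resulting concepts. Then $C$ is $1$ under $\psi$ and at most $\frac12$ under the rest of $\Psi$. So, $\varphi(\E r.C)$ is $d^+_R(\psi)$ if $d^+_R(\psi)>0$, and is at most $\frac12$ otherwise.

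In both cases $d^+_R(\psi)$ can be read off from $\varphi$, and the same concept works for $R'$.
\end{proof}

\begin{algorithm}[t]
\caption{$\mathsf{MinimizeByTwoBisimulations}$\label{alg:two}}
\Input{a finite interpretation $\mI$ over $\Luk_k$, where $k\le2$.}
\Output{a minimal interpretation equivalent to $\mI$ in $\ALC$.}
delete the unreachable individuals from $\mI$\;
compute the largest crisp bisimulation $\approx$ of $\pi(\mI)$\;
obtain $\mI'$ from $\mI$ by deleting the light edges and adding a concept name whose values identify the $\approx$-classes, and compute the largest crisp bisimulation $\sim$ of $\mI'$\;
let $H$ consist of the named individuals and those reachable from them along heavy edges\;
let $W$ contain one element of $H$ from each $\sim$-class that meets $H$, and one element from each $\approx$-class that is disjoint from $H$\;
for each $y\in\Delta^\mI$, choose $\hat y\in W$ with $\hat y\approx y$, such that $\hat y\in H$ and $\hat y\sim y$ if $y\in H$\;
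let $\mJ$ have the domain $W$, with $a^\mJ=\widehat{a^\mI}$, $A^\mJ(x)=A^\mI(x)$ and $r^\mJ(x,z)=\max\{r^\mI(x,y)\mid\hat y=z\}$\;
\Return $\mJ$\;
\end{algorithm}

\begin{lemma}\label{lem:rel}
In Algorithm~\ref{alg:two}, $x\approx y$ iff $\pi\tau_x=\pi\tau_y$, and $x\sim y$ iff $\tau_x=\tau_y$, where types are taken in $\mI$.
\end{lemma}

\begin{proof}
The type of $x$ in $\pi(\mI)$ is $\pi\tau_x$, so $x\approx y$ implies $\pi\tau_x=\pi\tau_y$. By Lemma~\ref{lem:inv}, the relation $\pi\tau_x=\pi\tau_y$ is a crisp bisimulation of $\pi(\mI)$, which gives the converse. By the same lemma, the relation $\tau_x=\tau_y$ is a crisp bisimulation of $\mI'$, and so is contained in $\sim$.

It remains to show, by induction on concepts, that $x\sim y$ implies $\tau_x=\tau_y$. Only $\E r.C$ and $\V r.C$ need an argument. Let $\tuple{x,z}$ be an $r$-edge of degree $\rho$. By symmetry and monotonicity, it suffices to find an $r$-edge $\tuple{y,z'}$ of degree $\rho'\ge\rho$ with
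\[ \rho\otimes C^\mI(z)=\rho\otimes C^\mI(z')\quad\text{and}\quad(\rho\fto C^\mI(z))=(\rho\fto C^\mI(z')). \]
For a heavy edge, take $z'\sim z$ and use the induction hypothesis. For a light edge, $x\approx y$ gives $z'\approx z$ with $\pi(\rho')\ge\pi(\rho)$. As $\rho\le\frac1k$, this means $\rho'\ge\rho$, and \eqref{eq:light} applies.
\end{proof}

\begin{theorem}\label{thm:two}
Algorithm~\ref{alg:two} is correct and runs in polynomial time. For a fixed signature and unit-cost comparison of degrees, it runs in time $O((m\log l+n)\log n)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:basic}(2) to $\pi(\mJ)$ and the valuations $\pi\tau^\mI_x$. It gives $\pi\tau^\mJ_x=\pi\tau^\mI_x$ for all $x\in W$. Now put $\varphi_x=\tau^\mI_x$ for $x\in W\cap H$, and $\varphi_x=\tau^\mJ_x$ for $x\in W\setminus H$. Consider an edge $\tuple{x,y}$ of $\mI$ with $x\in W\cap H$. If it is heavy, then $y\in H$ and $\varphi_{\hat y}=\tau^\mI_y$. If it is light, then $\pi\varphi_{\hat y}=\pi\tau^\mI_y$. By \eqref{eq:light}, Lemma~\ref{lem:basic}(2) applies to $\mJ$ and the $\varphi_x$. Hence $\mJ\equiv\mI$.

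Let $\mJ'\equiv\mI$. By Lemma~\ref{lem:inv} and induction along paths from the named individuals, $\mJ'$ has an individual of type $\tau^\mI_x$ for each $x\in H$. In the same way, for each reachable $x$ it has an individual whose type has the $\pi$-image $\pi\tau^\mI_x$. Use the first fact for $x\in W\cap H$ and the second for $x\in W\setminus H$. By Lemma~\ref{lem:rel}, the individuals obtained are pairwise distinct. So, $|\mJ'|\ge|W|$.

The running time is dominated by the two computations of crisp bisimulations.
\end{proof}

For $k=1$ we have ${\sim}={\approx}$. So, under the {\L}ukasiewicz t-norm, the quotient of the reachable part used in~\cite{Ngu23} remains minimal without truth constants and without $\triangle$.

\subsection{The Logic with the Baaz Projection}

From now on the logic is $\ALCD$. Two valuations belong to the same \emph{family} if they give the value $1$ to the same concepts. By Lemma~\ref{lem:basic}(3), they then differ by an isomorphism between their ranges. Different families are separated by a concept $\triangle C$ or $\lnot\triangle C$. Hence, among finitely many families, each family $\Gamma$ has a concept $\chi_\Gamma$ that is $1$ on $\Gamma$ and $0$ on the others. We always choose $\chi_\Gamma$ relative to all families in the argument at hand. If $R$ is an $r$-support of $\varphi$, then
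\begin{equation}\label{eq:max}
\varphi(\E r.\chi_\Gamma)=m_R(\Gamma),\quad\text{where } m_R(\Gamma)=\max\{\rho\mid\tuple{\rho,\psi}\in R,\ \psi\in\Gamma\}.
\end{equation}

\begin{proposition}\label{prop:quot}
For $k\le2$, the quotient of the reachable part of $\mI$ by its largest crisp bisimulation is a minimal interpretation equivalent to $\mI$ in $\ALCD$.
\end{proposition}

\begin{proof}
The quotient is equivalent to $\mI$ by Lemma~\ref{lem:basic}(2). By Lemma~\ref{lem:rigid}, all families are singletons. By \eqref{eq:max}, equality of types is a crisp bisimulation, hence the largest one. By \eqref{eq:max} and induction along paths, every $\mJ\equiv\mI$ realizes the types of all reachable individuals of $\mI$.
\end{proof}

For the rest of this section, let $k=3$. A valuation is \emph{low} if its range is contained in $L_\lo$, and \emph{high} if its range is contained in $L_\hi$. By Lemma~\ref{lem:rigid}, a valuation that is both or neither is alone in its family. Every other family has the form $\{\varphi,\sigma\varphi\}$, where only $\varphi$ is low and only $\sigma\varphi$ is high. Minimization amounts to choosing one or both members of each such family.

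We first compute the families. The description of $[F]$ in the next proof is the usual one for algebras with a discriminator term~\cite{Pix71}.

\begin{lemma}\label{lem:types}
Given $\mI$ with rational degrees, one can decide in polynomial time which types $\tau_x$ are low, which are high, and for which $x,y$ we have $\tau_y=\tau_x$ or $\tau_y=\sigma\tau_x$.
\end{lemma}

\begin{proof}
Let $N$ be the least common denominator of the input values. All values of concepts are multiples of $\frac1{3N}$. Let $\mathcal D$ be the set of functions $C^\mI$. We maintain a set $F\subseteq\mathcal D$, initially given by the concept names. Let $[F]$ be its closure under the pointwise operations $0,\otimes,\fto,\triangle$.

Let $M_x$ be the subalgebra generated by $\{f(x)\mid f\in F\}$. The set $M_x\cap K_i$ is empty if $i>1$ and no generator lies in $K_i$. Otherwise it is $K_i\cap\frac1{3d}\mathbb Z$, where $d$ is the least common denominator of the numbers $3f(x)$ with $f(x)\in K_i$. Put $x$ and $y$ into the same \emph{block} if the tuples $(f(x))_{f\in F}$ and $(f(y))_{f\in F}$ are equal or one is the $\sigma$-image of the other. Fix an element $x_Y$ in each block $Y$. For $y\in Y$, let $h_y\in\{\mathrm{id},\sigma,\sigma^{-1}\}$ map the tuple of $x_Y$ to that of $y$. Then
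\begin{equation}\label{eq:clos}
[F]=\{f\mid f(x_Y)\in M_{x_Y}\text{ and }f(y)=h_y(f(x_Y))\text{ for all blocks $Y$ and all }y\in Y\}.
\end{equation}
The inclusion from left to right is clear. For the converse, let $x$ and $y$ lie in different blocks. Some $f\in[F]$ has the value $1$ at exactly one of them. Otherwise $f(x)\mapsto f(y)$ would be an isomorphism, which Lemma~\ref{lem:rigid} excludes. Using $\triangle$, we get the characteristic functions of all blocks in $[F]$. With them, members of $[F]$ can be combined blockwise, which proves \eqref{eq:clos}.

For $t\in M_{x_Y}$, let $t_Y$ be the function equal to $h_y(t)$ at $y\in Y$ and to $0$ outside $Y$. Let $t^Y$ be defined likewise, with $1$ outside $Y$. Every member of $[F]$ is a maximum of functions $t_Y$ and a minimum of functions $t^Y$. So, $[F]=\mathcal D$ iff $[F]$ contains all functions $\E r.t_Y$ and $\V r.t^Y$.

There may be exponentially many $t$, but few have to be tested. Fix $r$, $Y$ and a set $K_i$ that meets $M_{x_Y}$, and let $t$ range over $K_i$. Each of the maps $t\mapsto r^\mI(x,y)\otimes h_y(t)$ and $t\mapsto(r^\mI(x,y)\fto h_y(t))$ has at most two affine pieces, and each piece takes its values in one of $K_1,K_2,K_3,\{1\}$. Cut $K_i$ at all breakpoints and crossing points, treating these points as intervals of their own. This gives polynomially many intervals. On each of them, every coordinate of $\E r.t_Y$ and $\V r.t^Y$ is affine in $t$ and stays in one of those four sets.

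On such an interval, each condition in \eqref{eq:clos} is always true, always false, an affine equation in $t$, or the requirement that an affine function of $t$ belongs to $\frac1{3d}\mathbb Z$. If a condition of this kind holds for two consecutive terms of an arithmetic progression, then it holds for all terms. So, it suffices to test $t=1$ and the first two elements of $M_{x_Y}$ in each interval (or all of them, if there are fewer).

If a test fails, we add the missing function to $F$. By \eqref{eq:clos}, this splits a block or enlarges some $M_x$. The denominators $d$ divide $N$ and can only be replaced by multiples, so each $M_x$ grows at most $3(1+\log_2N)$ times. After polynomially many rounds, $[F]=\mathcal D$. Then $M_x$ is the range of $\tau_x$, different blocks belong to different families, and $\tau_y=h_y\tau_{x_Y}$ for $y\in Y$.
\end{proof}

\begin{lemma}\label{lem:heavy}
Let $R$ and $R'$ be $r$-supports of $\varphi$ and $\varphi'$, respectively.
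\begin{enumerate}
\item $R$ remains an $r$-support of $\varphi$ if the target of a light pair is replaced by a member of its family.
\item If $\varphi$ and $\varphi'$ are in the same family, then the targets of $R$ and of $R'$ meet the same families.
\item If $\varphi=\varphi'$, then $m_R=m_{R'}$, and $R$ and $R'$ have the same heavy targets.
\end{enumerate}
\end{lemma}

\begin{proof}
Members of a family have the same $\pi$-image, so the first assertion follows from \eqref{eq:light}. The second holds because $m_R(\Gamma)=0$ iff $\varphi(\lnot\E r.\chi_\Gamma)=1$.

In the third assertion, $m_R=m_{R'}$ by \eqref{eq:max}. This settles the heavy targets in singleton families. Let $\Gamma=\{\psi,\sigma\psi\}$ have two members, and choose $D$ with $\psi(D)=\frac13$, so that $\sigma\psi(D)=\frac23$. Let $\rho_\lo$ and $\rho_\hi$ be the largest degrees in $R$ of pairs with the targets $\psi$ and $\sigma\psi$, respectively. Then
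\begin{align*}
\varphi(\E r.(\chi_\Gamma\sqcap D))&=\max\{\min\{\rho_\lo,\tfrac13\},\min\{\rho_\hi,\tfrac23\}\},\\
\varphi(\V r.(\chi_\Gamma\to D))&=\min\{\rho_\lo\fto\tfrac13,\ \rho_\hi\fto\tfrac23\}.
\end{align*}
The first value is greater than $\frac13$ iff $\rho_\hi>\frac13$. The second is less than $\frac23$ iff $\rho_\lo>\frac13$. The same holds for $R'$.
\end{proof}

A minimal interpretation may use the member of a family that does not occur in the input. We therefore need to transfer supports from one member to the other.

Call a finite set $R$ of pairs \emph{low} if each $\tuple{\rho,\psi}\in R$ with $\rho\ge\frac13$ has $\rho\in L_\lo$ and a low target $\psi$. Define \emph{high} sets in the same way, using $L_\hi$ and high targets. For a low $R$, obtain $\sigma R$ by applying $\sigma$ to both entries of the pairs with $\rho\ge\frac13$. If $R$ is a low $r$-support of a low $\varphi$, then $\sigma R$ is a high $r$-support of $\sigma\varphi$. Indeed, $\sigma$ is an isomorphism, and pairs with $\rho<\frac13$ contribute only values in $K_1\cup\{1\}$, which $\sigma$ fixes. In the same way, $\sigma^{-1}$ turns a high $r$-support of $\sigma\varphi$ into a low $r$-support of $\varphi$.

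For a support $R$, let $R_\lo$ have one pair $\tuple{m_R(\Gamma),\psi}$ for each family $\Gamma$ with $m_R(\Gamma)>0$. Here $\psi$ is the low member of $\Gamma$ if $|\Gamma|=2$, and its only member otherwise. Define $R_\hi$ analogously. If all heavy targets of $R$ are low, then $R_\lo$ is a support of the same valuation, by Lemma~\ref{lem:heavy}(1) and merging. The same holds for high targets and $R_\hi$.

\begin{lemma}\label{lem:shift}
Let $\{\varphi,\sigma\varphi\}$ be a family with two members.
\begin{enumerate}
\item If $R$ is an $r$-support of $\sigma\varphi$, then all its heavy targets are high, $R_\hi$ is high, and $\sigma^{-1}R_\hi$ is a low $r$-support of $\varphi$.
\item Let $R$ be an $r$-support of $\varphi$. Then $\sigma\varphi$ has an $r$-support iff all heavy targets of $R$ are low and $R_\lo$ is low. In that case $\sigma R_\lo$ is such a support.
\end{enumerate}
\end{lemma}

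\begin{proof}
For the first assertion, suppose a heavy target $\psi\in\Gamma$ is not high. Then $\psi(D)=\frac13$ for some $D$, and all members of $\Gamma$ give $D$ a value $\ge\frac13$. Hence $\sigma\varphi(\V r.(\chi_\Gamma\to D))\in K_2$, although $\sigma\varphi$ is high. So, all heavy targets are high and $R_\hi$ is an $r$-support of $\sigma\varphi$. By \eqref{eq:max}, every $m_R(\Gamma)$ lies in $L_\hi$. If it is at least $\frac13$, it is therefore greater than $\frac13$, and $\Gamma$ has a high member. Thus $R_\hi$ is high, and we can apply $\sigma^{-1}$.

In the second assertion, the stated conditions make $R_\lo$ a low $r$-support of $\varphi$, and we can apply $\sigma$. Conversely, suppose $\sigma\varphi$ has an $r$-support. By the first assertion, $\varphi$ has a low $r$-support $R'$. By Lemma~\ref{lem:heavy}(3), the heavy targets of $R$ are those of $R'$, so they are low. Moreover, $R_\lo=R'_\lo$, which is low because $R'$ is.
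\end{proof}

Let $T$ be the union of the families of the types of the reachable individuals of $\mI$. Then $|T|\le2|\mI|$. A valuation is \emph{viable} if it has an $r$-support for every $r$. Its \emph{heavy successors} are the heavy targets of these supports. By Lemma~\ref{lem:heavy}, they do not depend on the choice of supports, and all targets of supports of members of $T$ lie in $T$. A set $W\subseteq T$ is \emph{closed} if
\begin{itemize}
\item it contains the types of the named individuals of $\mI$ and meets every family in $T$, and
\item all its members are viable and have all their heavy successors in $W$.
\end{itemize}

\begin{lemma}\label{lem:closed}
$\mu(\mI)$ is the least size of a closed set.
\end{lemma}

\begin{proof}
Let $W$ be closed. For each $\varphi\in W$ and each $r$, take an $r$-support of $\varphi$. Its heavy targets are in $W$. Move the targets of its light pairs into $W$ by Lemma~\ref{lem:heavy}(1), and merge. The resulting pairs define the edges of an interpretation $\mJ_W$ with the domain $W$, where $A^{\mJ_W}(\varphi)=\varphi(A)$ and $a^{\mJ_W}=\tau^\mI_{a^\mI}$. By Lemma~\ref{lem:basic}(2), $\mJ_W\equiv\mI$.

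Conversely, let $\mJ\equiv\mI$. By Lemma~\ref{lem:heavy}(2) and induction along paths, the types of the reachable individuals of $\mJ$ and of $\mI$ meet the same families. So, the types of the reachable individuals of $\mJ$ form a closed set, whose size is at most $|\mJ|$.
\end{proof}

\begin{algorithm}[t]
\caption{$\mathsf{MinimizeByCut}$\label{alg:cut}}
\Input{a finite interpretation $\mI$ over $\Luk_3$ with rational degrees.}
\Output{a minimal interpretation equivalent to $\mI$ in $\ALCD$.}
compute $T$ by Lemma~\ref{lem:types}, representing its members as $\tau_x$, $\sigma\tau_x$ or $\sigma^{-1}\tau_x$\;
take the supports of the types $\tau_x$ from $\mI$\;
use Lemma~\ref{lem:shift} to find the other viable members of $T$ and supports for them\;
find a smallest closed set $W$ by a minimum cut, as in the proof of Theorem~\ref{thm:cut}\label{step:cut}\;
\Return the interpretation $\mJ_W$ from the proof of Lemma~\ref{lem:closed}\;
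\end{algorithm}

\begin{theorem}\label{thm:cut}
Algorithm~\ref{alg:cut} is correct and can be implemented to run in polynomial time.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:types}--\ref{lem:closed}, only step~\ref{step:cut} remains to be justified. A closed set exists, and each family in $T$ has a viable member. If a family has exactly one, then every closed set contains that member and no other. For each remaining family $\Gamma=\{\varphi,\sigma\varphi\}$, introduce variables $p_\Gamma,q_\Gamma\in\{0,1\}$, where
\[ p_\Gamma=1\ \text{ means }\ \varphi\in W,\qquad q_\Gamma=1\ \text{ means }\ \sigma\varphi\notin W. \]
The set $W$ meets $\Gamma$ iff $q_\Gamma\le p_\Gamma$. The condition on named individuals fixes the values of some variables.

The other conditions have the form ``if $\psi\in W$, then $\psi'\in W$'', where $\psi'\in\Gamma'$ is a heavy successor of a viable $\psi\in\Gamma$. If $\Gamma$ or $\Gamma'$ has no variables, then this condition holds trivially or fixes a variable. Otherwise both members of $\Gamma$ are viable. By Lemma~\ref{lem:shift}, $\psi$ and $\psi'$ are then both low or both high. So, the condition reads $p_\Gamma\le p_{\Gamma'}$ or $q_{\Gamma'}\le q_\Gamma$.

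Up to an additive constant, $|W|=\sum_\Gamma(p_\Gamma-q_\Gamma)$. After propagating the fixed values, we have to minimize a linear function of $0/1$ variables subject to constraints of the form $x\le y$. This is the minimum weight closure problem, which is solved by one minimum cut computation~\cite{Pic76}.
\end{proof}

Theorem~\ref{thm:two}, Proposition~\ref{prop:quot} and Theorem~\ref{thm:cut} complete the proof of Theorem~\ref{thm:main}.

%=====================================================================
\section{Conclusions}\label{sec:conc}

We have classified all continuous t-norms by the complexity of minimizing finite interpretations while preserving the concept assertions of fuzzy $\mathcal{ALC}$ without truth constants. Unless $\mathrm{P}=\mathrm{NP}$, two t-norms are tractable up to isomorphism, and three when the Baaz projection is present. Without the projection, the tractable t-norms are those for which Marti and Metcalfe~\cite{MM18} established the Hennessy--Milner property. The t-norm $\Luk_3$ is hard without the projection and tractable with it. Under the G\"odel t-norm, the efficient algorithms of~\cite{Ngu23,Ngu25} depend essentially on truth constants. Without them, and with the signature as part of the input, even a factor $n^{1-\varepsilon}$ is NP-hard to achieve.

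Several questions remain open. Among the hard cases, we have proved membership in NP and inapproximability only for the G\"odel t-norm. For TBox axioms we have shown hardness for two t-norms but have not given a classification. Finally, we have not treated inverse roles, nominals, the universal role or an additional involutive negation, any of which may move the boundary.

%=====================================================================
\end{document}
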